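\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\im}{\operatorname{im}}

\title{Fragility Analysis of Safety under Bounded Control through Rank Conditions, with an Exact Test for Linear Evasion of a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when a bounded control can keep a linear system off an unsafe subspace, from every safe initial state, against all disturbances below one fixed positive level. This is the evasion problem of Pontryagin and Mishchenko with the ratio of the two input bounds left free. The necessary and sufficient condition is a finite rank test. For smooth control-affine systems and compact unsafe sets contained in a submanifold, we show that a rank-two condition on Lie brackets is sufficient for input-to-state safety (ISSf) with power-law gains under an arbitrarily small control. If the nominal system is input-to-state stable (ISS) and the origin is safe, then this control can be chosen to preserve ISS.
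\end{abstract}

\section{Introduction}

A safety-critical controller has to work with bounded actuators and with disturbances that it cannot cancel. Before designing one, we would like to know from the model whether robust safety is achievable, in the way that the Kalman rank condition decides controllability.

Romdlony and Jayawardhana \cite{RJ} quantified robust safety by the input-to-state safety (ISSf) inequality
\begin{equation}\label{issf}
\sigma(|x(t)|_\D)\ \ge\ \min\{\mu(|x_0|_\D,t),\delta\}-\phi(\|u(t)\|),
\end{equation}
where $|x|_\D$ is the distance to the unsafe set $\D$, $u$ is the disturbance, and $\mu$ increases in both arguments. A variant based on enlarged safe sets was introduced in \cite{KA}. Later work treats high relative degree \cite{LXH}, unmatched disturbances \cite{COA}, input constraints \cite{LCD} and networks \cite{WLJ}. These results start from a barrier function, from ISSf subsystems, or from a special structure such as strict-feedback form. The converse theorems in \cite{MC} start from a set that is already known to be safe.

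Inequality \eqref{issf} allows the tolerated disturbance to vanish as $x_0$ approaches $\D$. In \cite{RJ} this is called \emph{fragility} and is regarded as something to be expected. Two questions follow. Which plants can be made ISSf by a bounded control? For which plants can the fragility be removed? If the drift crosses a smooth boundary of $\D$ inwards and the control acts tangentially to it, then no bounded control is safe from all initial states. The questions are therefore of most interest for unsafe sets of higher codimension, such as the states in which two point vehicles collide.

For a linear system $\dot x=Ax+Bv+Eu$ with control $v$ and an unsafe subspace $\M$, the second question is a form of the evasion problem of Pontryagin and Mishchenko \cite{PM}. They proved that evasion is possible from every initial state, with a power-law clearance, if the evader dominates the pursuer in a two-dimensional projection. Many extensions followed, including nonlinear ones; see \cite{GK,Satimov,Chikrii,Yong}. To our knowledge, this literature provides sufficient conditions, but no algebraic condition that is necessary and sufficient for general $(A,B,E,\M)$.

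In this paper, we give such a condition for the existence of a positive disturbance level that can be tolerated from all safe states. Write $\M=\ker P$ and scan the columns of
\begin{equation}\label{scan}
\begin{bmatrix}PB& PE& PAB& PAE&\cdots& PA^{n-1}B& PA^{n-1}E\end{bmatrix}
\end{equation}
from left to right. Let $q(\M)$ count the columns in the blocks $PA^{j-1}B$ that are independent of all earlier columns. We leave aside the trivial case in which no trajectory can enter $\M$. If $q(\M)=0$, fragility is unavoidable. Otherwise, let the first counted column lie in $PA^{k-1}B$, and let $\M^*$ be the largest subspace of $\M$ with
\[
A\M^*\subset\M^*+\im\begin{bmatrix}B&E&\cdots&A^{k-1}B&A^{k-1}E\end{bmatrix}.
\]
We prove that fragility can be removed if and only if
\begin{equation}\label{test}
q(\M^*)\ge2\qquad\text{or}\qquad \im B\not\subset\M^*+A\M^* .
\end{equation}

Informally, $q$ counts the directions in which the control acts no later than the disturbance. One such direction is usually not enough, because a push along the line of approach only changes the time of the collision. That change of time can, however, spoil the aim of the disturbance in other directions. The subspace $\M^*$ contains the collision states at which it does not. The second alternative in \eqref{test} is the case of relative degree one, in which the control can stop the approach.

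For the first question, we replace the columns of \eqref{scan} by Lie brackets. We consider a smooth control-affine system and a compact subset $\D$ of a submanifold. If the control brackets span at least two directions transversal to the submanifold at each point, then an arbitrarily small control achieves \eqref{issf} for every $x_0\notin\D$, however the disturbance enters. Under a constant-rank assumption, a finer count gives better gains. If the nominal system is ISS and $0\notin\D$, we obtain the property called ISS with guaranteed safety in \cite{RJ}.

The observation that a curve of bounded complexity cannot fill a planar region goes back to \cite{PM}. We apply it at all time scales, using nilpotent approximations \cite{Sussmann} and a variation estimate in the spirit of \cite{YC}. The subspace $\M^*$ is computed by the standard algorithm of geometric control \cite{Wonham}. Unlike the classical sufficient conditions, our test does not give an explicit admissible ratio of the input bounds, and our nonlinear condition is only sufficient.

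The paper is arranged as follows. Section 2 recalls ISS, ISSf and two tools. Section 3 treats nonlinear systems, and Section 4 proves the test \eqref{test}. Section 5 contains examples.

\section{Preliminaries}

\textbf{Notation.} We consider the system
\begin{equation}\label{NL}
\dot x=f(x)+G(x)v+g(x)u,\qquad x(0)=x_0\in\R^n,
\end{equation}
with $f,G,g$ of class $C^\infty$, control $v(t)\in\R^m$ and disturbance $u(t)\in\R^l$, and its linear case
\begin{equation}\label{LIN}
\dot x=Ax+Bv+Eu .
\end{equation}
Inputs are measurable and locally bounded, and bounds on them hold almost everywhere. Statements about a trajectory refer to its interval of existence. Vector norms are Euclidean. We write $\sigma_2(T)$ for the second largest singular value of a linear map $T$, so that
\begin{equation}\label{rankone}
\|T+T'\|\ge\sigma_2(T)\quad\text{whenever }\operatorname{rank}T'\le1 .
\end{equation}
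The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. As in \cite{RJ}, $\mu\in\mathcal{KK}$ means that $\mu(0,0)=0$ and $\mu$ is strictly increasing in both arguments.

For a given $x_0$, a \emph{causal controller} is a map $u\mapsto v$ such that, for every $t$, the restriction of $v$ to $[0,t]$ depends only on that of $u$. This covers all well-posed static, dynamic and hybrid feedback laws. Our negative results hold for all causal controllers. The controllers that we construct measure only the state.

We use the following characterization of ISS from \cite{SW}.

\begin{theorem}\label{thm:iss}
System \eqref{NL} with $v=0$ is ISS if and only if there are a smooth function $V$, $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\gamma\in\mathcal K$ such that, for all $x$ and $u$,
\[
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad DV(x)\,(f(x)+g(x)u)\le-\alpha_3(\|x\|)+\gamma(\|u\|).
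\]
\end{theorem}

The sufficiency part uses only the resulting inequality for $\dot V$ along trajectories, so it also applies to closed loops with memory.

Following \cite{RJ}, a closed loop is \emph{ISSf} with respect to $\D$ if there are $\sigma,\phi\in\mathcal K$, $\mu\in\mathcal{KK}$ and $\delta>0$ such that \eqref{issf} holds for every $x_0\notin\D$ and every $u$ for which its right-hand side is positive almost everywhere. Our sets $\D$ are closed, whereas those of \cite{RJ} are open.

The first tool is a standard consequence of definable choice, $C^1$ cell decomposition and the monotonicity theorem with parameters \cite[Chapters 3, 6 and 7]{vdD}.

\begin{lemma}\label{lem:sa}
Let $Q=[0,1]^N$ and let $\mathcal Z$ be a semialgebraic set of triples $(\lambda,\zeta,y)$ with $\zeta\in Q$. There is an integer $N_0$ with the following property. For every $\lambda$, the set $\mathcal Z_\lambda=\{\zeta:\exists y,\ (\lambda,\zeta,y)\in\mathcal Z\}$ carries a selection $y(\zeta)$ that is $C^1$ on an open subset of full measure. Every line parallel to a coordinate axis meets $\mathcal Z_\lambda$ in a union of at most $N_0$ points and intervals, on each of which all components of $y$ are monotone.
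\end{lemma}

By Fubini's theorem, a component with $|y_i|\le\epsilon$ then satisfies
\begin{equation}\label{variation}
\int_{\mathcal Z_\lambda}\|Dy_i(\zeta)\|\,d\zeta\le2NN_0\,\epsilon .
\end{equation}

The second tool is the Chen--Fliess expansion; see \cite{Sussmann}. Fix integers $w\ge0$ and $\kappa\ge1$. Let $X_0=f$, let $X_1,\dots,X_m$ be the columns of $G$, and let $X_{m+1},\dots,X_{m+l}$ be those of $g$. We give weight $1$ to $X_0,\dots,X_m$ and weight $1+w$ to the columns of $g$. A \emph{bracket} is one of $X_1,\dots,X_{m+l}$ or an iterated Lie bracket of $X_0,\dots,X_{m+l}$; the drift itself does not count. Its weight is the sum of the weights of its entries. It is a \emph{disturbance bracket} if some entry is a column of $g$, and a \emph{control bracket} otherwise.

Let $\mathbb A$ be the algebra of noncommutative polynomials in letters $e_0,\dots,e_{m+l}$ with the same weights, in which words of weight above $\kappa$ are discarded. The letters generate the nilpotent Lie algebra $\mathfrak g=\R e_0\oplus\mathfrak c\oplus\mathfrak d$, where $\mathfrak c$ and $\mathfrak d$ are spanned by the formal control and disturbance brackets. Here $\mathfrak d$ is an ideal of $\mathfrak g$, and $\mathfrak c$ is an ideal of $\R e_0\oplus\mathfrak c$. The \emph{signature} of a pair of inputs is the solution of
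\[
\dot S=S\Big(e_0+\sum_iv_ie_i+\sum_iu_ie_{m+i}\Big),\qquad S(0)=1 .
\]
It lies in the group $\exp\mathfrak g$, and concatenating inputs multiplies their signatures.

For $S\in\mathbb A$ and $\tau\in(0,1]$, let $S^\tau$ be the differential operator obtained by replacing each letter of weight $j$ by $\tau^j$ times its vector field. If $Y\in\mathfrak g$, then $Y^\tau$ is a vector field. If $S(s)$ is the signature of the rescaled inputs $v(\tau s)$ and $\tau^{-w}u(\tau s)$, then every smooth $\varphi$ satisfies
\begin{equation}\label{CF1}
\varphi(x(\tau s))=(S(s)^\tau\varphi)(x_0)+O(\tau^{\kappa+1}).
\end{equation}
For any $S\in\exp\mathfrak g$, let $x_S$ be the image of $x_0$ under the time-one flow of $(\log S)^\tau$. Taylor's formula gives
\begin{equation}\label{CF2}
\varphi(x_S)=(S^\tau\varphi)(x_0)+O(\tau^{\kappa+1}).
\end{equation}
Both estimates are uniform as $\tau\to0$ when $x_0$, $s$, the rescaled inputs and $S$ remain bounded.

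\section{Input-to-state safety with bounded control}

In this section, $\M$ is a smooth embedded submanifold of $\R^n$. For $z\in\M$ and $j\ge0$, let $\Lc_j(z)$ be the span of $T_z\M$ and of the values at $z$ of all brackets of weight at most $j$. Let $\mathcal B_j(z)$ be the span of the values of the control brackets of weight $j$, and put
\[
q^w_j(z)=\dim\big(\Lc_{j-1}(z)+\mathcal B_j(z)\big)-\dim\Lc_{j-1}(z),\qquad j\ge1 .
\]

\begin{definition}
System \eqref{NL} satisfies the \emph{rank condition} $\mathrm R(w,\kappa)$ on $\M$ if
\[
q_1^w(z)+\dots+q^w_\kappa(z)\ge2\qquad\forall z\in\M
\]
and, in case $w<\kappa-1$, the dimensions of $\Lc_1(z),\dots,\Lc_{\kappa-1}(z)$ are locally constant on $\M$.
\end{definition}

For $w=\kappa-1$, the condition says only that the control brackets of length at most $\kappa$ span at least two dimensions modulo $T_z\M$. It then involves neither $g$ nor a constant-rank assumption.

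\begin{theorem}\label{thm:NL}
Suppose that $\mathrm R(w,\kappa)$ holds on $\M$. Let $\D\subset\M$ be compact, let $\mathcal O$ be an open neighborhood of $\D$, and let $a>0$. There are $r,c>0$ and a causal controller with $\|v(t)\|\le a$, and with $v(t)=0$ when $x(t)\notin\mathcal O$, such that for every $x_0\notin\D$
\begin{equation}\label{main}
\|u(t)\|\le r\min\{|x_0|_\D+t,1\}^w\ \ \forall t\quad\Longrightarrow\quad |x(t)|_\D\ge c\min\{|x_0|_\D+t,1\}^\kappa\ \ \forall t .
\end{equation}
In particular, the closed loop is ISSf with $\sigma(s)=s$, $\mu(s,t)=c(s+t)^\kappa$, $\delta=c$ and $\phi(s)=c(s/r)^{\kappa/\max\{w,1\}}$.
\end{theorem}

We make two remarks before the proof. First, if $w=0$, the tolerated disturbance does not depend on $x_0$, so there is no fragility. Second, \eqref{main} also protects the open unsafe set $\{|x|_\D<\varepsilon\}$, for $\varepsilon\le c$, from all initial states with $|x_0|_\D\ge(\varepsilon/c)^{1/\kappa}$.

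The proof uses two lemmas. The first expresses the rank condition at a given time scale.

\begin{lemma}\label{lem:Pi}
Suppose that $\mathrm R(w,\kappa)$ holds and let $\M_c\subset\M$ be compact. There is $c_0>0$ such that for all $z\in\M_c$ and $\tau\in(0,1]$ there is a linear map $\Pi:\R^n\to\R^2$ for which $\Lambda(Y):=\Pi\,Y^\tau(z)$ satisfies
\[
\Pi\,T_z\M=0,\qquad\|\Pi\|\le\tau^{-\kappa},\qquad\|\Lambda|_{\mathfrak d}\|\le1,\qquad\sigma_2(\Lambda|_{\mathfrak c})\ge c_0 .
\]
For \eqref{LIN} and a subspace $\M$, the constant $c_0$ does not depend on $\M_c$.
\end{lemma}

\begin{proof}
By compactness it suffices to work near one point $z_0$. There are control brackets $Y_1,Y_2$ of weights $k_1\le k_2\le\kappa$ with $Y_1(z_0)\notin\Lc_{k_1-1}(z_0)$ and $Y_2(z_0)\notin\Lc_{k_2-1}(z_0)+\R Y_1(z_0)$.

If $w\ge\kappa-1$, choose covectors $p_1(z),p_2(z)$, continuous in $z$, that annihilate $T_z\M$ and satisfy $p_iY_j=\delta_{ij}$. Put $\Pi=\tau^{-\kappa}(p_1,p_2)$. Disturbance brackets have weight at least $\kappa$, so $\Lambda|_{\mathfrak d}$ is uniformly bounded.

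If $w<\kappa-1$, the constant ranks allow us to choose $p_i(z)$ so that it also annihilates $\Lc_{k_i-1}(z)$. Put $\Pi=(\tau^{-k_1}p_1,\tau^{-k_2}p_2)$. Then $\Lambda$ is uniformly bounded on all brackets.

In both cases $\Lambda(Y_i)$ is the $i$-th unit vector multiplied by a number not less than $1$. Thus $\Lambda|_{\mathfrak c}$ has a uniformly bounded right inverse. It remains to multiply $\Pi$ by a small constant. In the linear case all brackets are constant, so nothing depends on $z$.
\end{proof}

The second lemma provides a family of nonsingular controls. Let $N=\dim\mathfrak c$ and $Q=[0,1]^N$.

\begin{lemma}\label{lem:lib}
There are controls $v^\zeta(s)$, $s\in[0,1]$, $\zeta\in Q$, polynomial in $(s,\zeta)$ and bounded by $a$, whose signatures $S^\zeta$ at $s=1$, with $u=0$, have the following property. For every $\zeta\in Q$, the map $(S^\zeta)^{-1}D_\zeta S^\zeta:\R^N\to\mathfrak c$ is invertible.
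\end{lemma}

\begin{proof}
For a control on $[0,T]$, the first variation of the signature is
\[
\delta S(T)\,S(T)^{-1}=\int_0^T\sum_{i=1}^m\delta v_i(s)\,S(s)e_iS(s)^{-1}ds .
\]
Its range $\mathcal V\subset\mathfrak c$ is the span of the elements $S(s)e_iS(s)^{-1}$. Choose $T$ and a piecewise constant control bounded by $a/2$ that maximize $\dim\mathcal V$. No continuation of this control enlarges $\mathcal V$. Hence $S(T)^{-1}\mathcal VS(T)$ contains $Ue_iU^{-1}$ for $1\le i\le m$ and all $U=\exp(s_1Z_1)\cdots\exp(s_jZ_j)$, where $s_1,\dots,s_j\ge0$ and each $Z$ is one of $e_0,e_0+\frac a2e_1,\dots,e_0+\frac a2e_m$. Differentiating at $s_1=\dots=s_j=0$ yields the elements $[Z_1,[\dots,[Z_j,e_i]]]$, which span $\mathfrak c$. Thus $\mathcal V=\mathfrak c$.

Rescaling time multiplies each homogeneous part of the signature by a nonzero constant, so we may take $T=1$. Surjectivity persists when the control is approximated in $L^1$ by a polynomial $v^0$ with $\|v^0\|<a$. Choose small polynomial variations $v^1,\dots,v^N$ that are mapped to a basis, and put $v^\zeta=v^0+\sum_i\zeta_iv^i$.
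\end{proof}

We can now construct a single evasive maneuver. Its duration does not depend on the initial distance to $\D$.

\begin{proposition}\label{prop:man}
Under the hypotheses of Theorem \ref{thm:NL}, there are $r,c,\theta\in(0,1]$ and a compact set $\mathcal X\subset\mathcal O$ with the following property. For every $x_0$ with $d:=\min\{|x_0|_\D,1\}>0$ there is an open-loop control on $[0,\theta]$, bounded by $a$, such that
\[
\|u(t)\|\le r(d+t)^w\ \text{on }[0,\theta]\quad\Longrightarrow\quad|x(t)|_\D\ge c(d+t)^\kappa\ \text{on }[0,\theta].
\]
Either this control is zero or all these trajectories stay in $\mathcal X$. For \eqref{LIN} with a subspace $\M$ and $w=0$, the constant $r$ does not depend on $\D$.
\end{proposition}

\begin{proof}
Take $\rho\in(0,1/3]$ so small that $\mathcal X=\{|x|_\D\le3\rho\}$ lies in $\mathcal O$ and the nearest-point projection $\pi$ onto $\M$ is smooth near $\mathcal X$. Put $h(x)=x-\pi(x)$. Then $\|h(x)\|\le|x|_\D$, and for $z\in\M$ the map $Dh(z)$ is the orthogonal projection with kernel $T_z\M$. Let $L\ge1$ bound $\|\dot x\|$ on $\mathcal X$ for $\|v\|\le a$ and $\|u\|\le1$. We require $\theta\le\rho/L$ and $r\le2^{-w}$.

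If $|x_0|_\D>2\rho$, take $v=0$; the distance stays at least $\rho$. Assume from now on that $d=|x_0|_\D\le2\rho$, so that the trajectories stay in $\mathcal X$. Let $c_0$ be given by Lemma \ref{lem:Pi} for $\pi(\mathcal X)$. In this proof, constants $C$ depend only on $n,m,l,w,\kappa,a$ and the family of Lemma \ref{lem:lib}. Constants in $O(\cdot)$ may also depend on the system and on $\mathcal X$.

\emph{Step 1: bad parameters.} Let $t_j=2^jd/(4L)$. We use $v=0$ on $[0,t_0)$ and
\[
v(t)=v^{\zeta_j}(t/t_j-1)\quad\text{on }[t_j,t_{j+1}),
\]
where $\zeta_j\in Q$ is to be chosen for each $j$ with $t_j\le\theta$. Suppose that $\zeta_0,\dots,\zeta_{j-1}$ are fixed. Put $\tau=t_j$, $\zeta=\zeta_j$ and $\zeta'=\zeta_{j+1}$. For $s\in[2,4]$, the signature of the rescaled inputs has the form
\begin{equation}\label{factor}
S=S_-\,S^\zeta\,S_+(s,\zeta')\exp\eta,\qquad\eta\in\mathfrak d .
\end{equation}
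Here $S_-$ and $S_+$ are the undisturbed signatures over $[0,1]$ and $[2,s]$. They are bounded by $C$, and $S_+$ is polynomial in $(s,\zeta')$. The last factor accounts for the disturbance. Indeed, deleting the disturbance letters from $S$ gives the undisturbed signature, so $\eta\in\mathfrak d$. If the rescaled disturbance is bounded by $\hat r\le1$, then $\|\eta\|\le C\hat r$.

Define the linear map $H:\mathbb A\to\R^n$ by $H(S)=(S^\tau h)(x_0)$. For $\epsilon\in(0,1]$, let $\mathcal A_j$ be the set of pairs $(\zeta,\zeta')\in Q\times Q$ for which there exist $s\in[2,4]$, $\eta\in\mathfrak d$ and $\xi\in\R^n$ such that the element \eqref{factor} satisfies
\begin{equation}\label{bad}
H(S)=\tau^\kappa\xi,\qquad\|\eta\|\le\epsilon,\qquad\|\xi\|\le\epsilon .
\end{equation}

\emph{Step 2: the volume of $\mathcal A_j$.} We show that this volume is at most $1/9$ if $\epsilon$ is small in terms of $C$ and $c_0$, and $\theta$ is then chosen small enough.

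Fix $\zeta'$. Conditions \eqref{bad} form one semialgebraic family with parameters $(H,S_-,\zeta',\tau,\epsilon)$. Lemma \ref{lem:sa} gives a selection $(s,\eta,\xi)(\zeta)$ on $\mathcal A=\{\zeta:(\zeta,\zeta')\in\mathcal A_j\}$, and by \eqref{variation}
\begin{equation}\label{upper}
\int_{\mathcal A}(\|D\eta\|+\|D\xi\|)\,d\zeta\le C\epsilon .
\end{equation}
Consider a point near which the selection is $C^1$. Differentiation of \eqref{factor} along the selection gives
\[
S^{-1}DS=J+J'+Y_0\,Ds,\qquad J=S_+^{-1}\big((S^\zeta)^{-1}D_\zeta S^\zeta\big)S_+,
\]
where $Y_0\in\mathfrak g$ and $J'=\exp(-\eta)J\exp(\eta)-J+\exp(-\eta)D(\exp\eta)$. The map $J:\R^N\to\mathfrak c$ and its inverse are bounded by $C$. The map $J'$ takes values in the ideal $\mathfrak d$, and $\|J'\|\le C(\epsilon+\|D\eta\|)$.

For small $\theta$, the point $x_S$ lies in $\mathcal X$. Put $z=\pi(x_S)$. By \eqref{CF2} and \eqref{bad}, $\|x_S-z\|=\|h(x_S)\|=O(\tau^\kappa)$. For $Y\in\mathfrak g$, every term of $Y^\tau$ carries a factor $\tau$. Applying \eqref{CF2} to $Y^\tau h$ therefore gives
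\[
H(SY)=(Y^\tau h)(x_S)+O(\tau^{\kappa+1}\|Y\|)=Dh(z)Y^\tau(z)+O(\tau^{\kappa+1}\|Y\|).
\]
With $\Pi$ and $\Lambda$ from Lemma \ref{lem:Pi} at $(z,\tau)$, it follows that
\[
\Pi H(SY)=\Lambda(Y)+O(\tau\|Y\|).
\]
Choose $\theta$ so that this error is at most $\epsilon\|Y\|$. Differentiate $H(S)=\tau^\kappa\xi$, and apply the fixed map $\Pi$ to the result. We obtain
\[
\|\Lambda J+\Pi H(SY_0)\,Ds\|\le C(\epsilon+\|D\eta\|+\|D\xi\|).
\]
The second term on the left comes from the change in the collision time, and it has rank at most one. By \eqref{rankone}, the left-hand side is at least $\sigma_2(\Lambda J)\ge c_0/C$. For small $\epsilon$ we conclude, with a new $C$, that $\|D\eta\|+\|D\xi\|\ge c_0/C$ almost everywhere on $\mathcal A$. By \eqref{upper}, the volume of $\mathcal A$ is at most $C\epsilon/c_0$, which is below $1/9$ for small $\epsilon$. Integration over $\zeta'$ proves the claim.

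\emph{Step 3: choice of the parameters.} Call $\zeta$ \emph{good at stage $j$} if the set $\{\zeta':(\zeta,\zeta')\in\mathcal A_j\}$ has volume at most $1/3$. By Step 2, the good parameters have volume at least $2/3$. Choose a good $\zeta_0$. If $\zeta_{j-1}$ is good at stage $j-1$, then the condition $(\zeta_{j-1},\zeta_j)\notin\mathcal A_{j-1}$ excludes a volume of at most $1/3$. So we can choose a good $\zeta_j$ that satisfies it, and continue.

\emph{Step 4: the distance.} On $[0,t_1]$ we have $|x(t)|_\D\ge d/2$ and $d+t\le2d$. Any later $t\le\theta$ lies in some $[t_{j+1},t_{j+2}]$. With $\tau=t_j$ we have $d+t\le(4L+4)\tau$, so the rescaled disturbance up to this time is bounded by $r(4L+4)^w$. Choose $r$ so that $\|\eta\|\le\epsilon$ in \eqref{factor}. Since $(\zeta_j,\zeta_{j+1})\notin\mathcal A_j$, we have $\|H(S)\|>\epsilon\tau^\kappa$. For small $\theta$, \eqref{CF1} gives
\[
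|x(t)|_\D\ge\|h(x(t))\|\ge\epsilon\tau^\kappa/2 .
\]
This proves the estimate. If $w=0$, the choice of $r$ involves only $C$ and $c_0$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:NL}]
At the times $0,\theta,2\theta,\dots$, measure the state and start the corresponding maneuver. Multiply the control by a smooth function $\chi(x)\in[0,1]$ that equals $1$ on $\mathcal X$ and vanishes outside $\mathcal O$. This does not affect the trajectories considered in Proposition \ref{prop:man}. Every maneuver ends at distance at least $d_1=c\theta^\kappa$ from $\D$. By induction over the maneuvers, \eqref{main} holds with $rd_1^w$ and $cd_1^\kappa$ in place of $r$ and $c$. Finally, for the stated gains, positivity of the right-hand side of \eqref{issf} implies the premise of \eqref{main}.
\end{proof}

Because the control is small and local, safety can be combined with stability.

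\begin{corollary}\label{cor:issgs}
Suppose that \eqref{NL} with $v=0$ is ISS, that $\mathrm R(w,\kappa)$ holds on $\M$, and that $\D\subset\M$ is compact with $0\notin\D$. For every $a>0$ there is a causal controller with $\|v(t)\|\le a$ whose closed loop is ISS and satisfies \eqref{main}. Thus it is ISS with guaranteed safety.
\end{corollary}

\begin{proof}
Let $V$ be as in Theorem \ref{thm:iss}. Choose a bounded $\mathcal O$ whose closure does not contain $0$. Decrease $a$ so that $a\|DV(x)G(x)\|\le\alpha_3(\|x\|)/2$ on $\mathcal O$. The controller of Theorem \ref{thm:NL} then gives $\dot V\le-\alpha_3(\|x\|)/2+\gamma(\|u\|)$ for all initial states and disturbances.
\end{proof}

No locally Lipschitz static feedback has these properties. Under global asymptotic stability, the backward orbit of a point of $\D$ must leave the compact set $\D$, so some safe state flows into $\D$. See \cite{BK} for related obstructions.

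\section{Fragility of linear systems}

In this section, we consider \eqref{LIN} with the control bound $\|v(t)\|\le1$.

\begin{definition}
For a closed unsafe set $\D$ and $x_0\notin\D$, the \emph{margin} $r^*(x_0)$ is the supremum of all $r\ge0$ for which some causal controller with $\|v(t)\|\le1$ ensures $x(t)\notin\D$ for all $t\ge0$ and all $u$ with $\|u(t)\|\le r$. It is $0$ if there is no such $r$. The system is \emph{fragile} with respect to $\D$ if $\inf_{x_0\notin\D}r^*(x_0)=0$, and \emph{non-fragile} otherwise.
\end{definition}

Up to sign, the nonzero brackets of \eqref{LIN} are the columns of the matrices $A^jB$ and $A^jE$. For a subspace $\N$ in the role of the submanifold, we therefore have
\[
\Lc_j=\N+\sum_{1\le i\le j}\im A^{i-1}B+\sum_{1\le i\le j-w}\im A^{i-1}E,\qquad\mathcal B_j=\im A^{j-1}B .
\]
We write $q^w_j(\N)$ for the corresponding numbers. They vanish for $j>n$, and they do not decrease when $\N$ is made smaller. Put $q^w=\sum_jq^w_j$, and omit the superscript when $w=0$. In that case $\Lc_j=\N+\Rc_j$, where
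\[
\Rc_0=\{0\},\qquad\Rc_j=\im\begin{bmatrix}B&E&\cdots&A^{j-1}B&A^{j-1}E\end{bmatrix},
\]
and $q$ is the count described after \eqref{scan}.

If $A\M+\Rc_1\subset\M$, no trajectory can enter the subspace $\M$. The following theorem covers all other cases.

\begin{theorem}\label{thm:LIN}
Let the unsafe set be a subspace $\M$ with $A\M+\Rc_1\not\subset\M$. If $q(\M)=0$, then \eqref{LIN} is fragile. If $q(\M)>0$, let $k$ be the least index with $q_k(\M)>0$, and define
\[
\M_0=\M,\qquad\M_{i+1}=\{x\in\M_i:Ax\in\M_i+\Rc_k\},\qquad\M^*=\M_n .
\]
Then \eqref{LIN} is non-fragile if and only if
\[
q(\M^*)\ge2\qquad\text{or}\qquad\im B\not\subset\M^*+A\M^* .
\]
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] If the system is non-fragile, there are $r,\nu>0$, constants $c_R>0$, and a controller with $\|v(t)\|\le1$ that samples the state at times without finite accumulation point, such that for all $x_0\notin\M$ and $\|u(t)\|\le r$,
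\[
|x(t)|_\M\ge c_R\min\{|x_0|_\M+t,1\}^\nu\qquad\text{whenever }\|x\|\le R\text{ on }[0,t].
\]
\item[(ii)] If the system is fragile and $\im B\subset\M$, then $r^*(x_0)\le C|x_0|_\M$ along a bounded sequence of states $x_0\notin\M$ with $|x_0|_\M\to0$.
\end{enumerate}
\end{theorem}

The sequence $\M_i$ is constant from $i=n$ on, and $\M^*$ is the largest subspace of $\M$ with $A\M^*\subset\M^*+\Rc_k$. For sufficiency, we first avoid $\M^*$ and then pass from $\M_{i+1}$ to $\M_i$ by adding smaller and faster maneuvers. For necessity, we let the disturbance aim at $\M^*$ rather than at $\M$.

Call a subspace $\N$ \emph{avoidable} if there are $a,r>0$ and an integer $\nu\ge1$ such that, for every $R$, there are $c,\theta\in(0,1]$ with the following property. Whenever $\|x_0\|\le R$ and $0<d\le\min\{|x_0|_\N,1\}$, there are a finite partition $0=s_0<s_1<\dots<s_I=\theta$ and a controller bounded by $a$, which fixes $v$ on $[s_i,s_{i+1})$ from $x(s_0),\dots,x(s_i)$, such that
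\begin{equation}\label{avoid}
s_{i+1}-s_i\ge c(d+s_{i+1})^\nu\quad\forall i,\qquad|x(t)|_\N\ge c(d+t)^\nu\quad\forall t\in[0,\theta]
\end{equation}
for all $u$ bounded by $r$. It is essential that $a$ and $r$ do not depend on $R$. In the next two proofs, $L\ge1$ denotes a bound, depending on $R$, for the speed of the trajectories on $[0,1]$.

\begin{lemma}\label{lem:base}
If $q(\N)\ge2$ or $\im B\not\subset\N+A\N$, then $\N$ is avoidable.
\end{lemma}

\begin{proof}
In both cases the partition has one interval. If $q(\N)\ge2$, then $\mathrm R(0,n)$ holds on $\N$. Choose a closed ball centered at $0$ that contains all trajectories on $[0,1]$ with $\|x_0\|\le R$ and inputs bounded by $1$. Let $\D$ be its intersection with $\N$. Along these trajectories $|x|_\D=|x|_\N$, so Proposition \ref{prop:man} with $a=1$ gives the claim.

In the second case, take a unit covector $p$ annihilating $\N+A\N$ and a vector $\beta$ with $pB\beta=1$. Use $v=\pm\beta$, with the sign chosen so that $\pm px_0\ge0$. Since $|pAx|\le\|A\|\,|x|_\N$, there are $r,\delta_0\in(0,1]$, independent of $R$, such that $\pm p\dot x\ge1/2$ while $|x|_\N\le2\delta_0$. Let $\theta=\delta_0/(2L)$. If $|x_0|_\N\le\delta_0$, then $|x(t)|_\N\ge\max\{t/2,d-Lt\}$ on $[0,\theta]$. Otherwise $|x(t)|_\N\ge\delta_0/2$. Thus \eqref{avoid} holds with $\nu=1$.
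\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $\im B\subset\im E$ and $q_k(\N)\ge1$. If $\N'=\{x\in\N:Ax\in\N+\Rc_k\}$ is avoidable, then so is $\N$.
\end{lemma}

\begin{proof}
Let $a',r',\nu',c',\theta$ be the constants for $\N'$, with $c'\le2^{-\nu'}$. Since $q_k(\N)\ge1$, there are a unit covector $p_0$ annihilating $\N+\Rc_{k-1}$ and a vector $\beta$ with $\alpha:=p_0A^{k-1}B\beta/k!>0$. Scale $\beta$ so that $B\beta=E\beta'$ with $\|\beta'\|\le r'/2$. Choose $r\in(0,r'/2]$ with $r\|p_0A^{k-1}E\|/k!\le\alpha/4$. These choices do not depend on $R$. The constants $c,c_2,C$ below may do so.

We run the controller for $\N'$ and add $0$ or $\pm\beta$ to its output on each interval of a finer partition. That controller sees a disturbance bounded by $r'$. Hence
\[
|x(t)|_{\N'}\ge\rho(t):=c'(d+t)^{\nu'}\quad\text{on }[0,\theta].
\]
The finer partition is obtained by bisecting every interval $[s,s']$ with $s'-s>c_2\rho(s)$ until none is left; the small constant $c_2\le1$ is chosen below. A bisected interval has length $\ell>c_2c'(d+s)^{\nu'}$, and also $\ell\ge\ell^{\nu'}$. So $\ell\ge c(d+s')^{\nu'}$. Consequently the finer partition, again denoted by $(s_i)$, satisfies
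\begin{equation}\label{grid}
c(d+s_{i+1})^{\nu'}\le s_{i+1}-s_i\le c_2\rho(s_i).
\end{equation}

We claim that the added input can be chosen from the data available at $s_i$ so that
\begin{equation}\label{window}
|x(t)|_\N\ge c\,(t-s_i)^{k+1}\quad\text{on }[s_i,s_{i+1}].
\end{equation}
Write $\rho=\rho(s_i)\le1$ and shift time so that the interval is $[0,\ell]$. Equivalence of norms on $\R^n/\N'$ gives $c_1>0$ with $\max\{|x|_\N,|Ax|_{\N+\Rc_k}\}\ge2c_1|x|_{\N'}$. If $|x(0)|_\N\ge2c_1\rho$, add nothing. For small $c_2$, the distance then stays at least $c_1\rho$, and \eqref{window} holds.

Otherwise, there is a unit covector $p$ annihilating $\N+\Rc_k$ with $pAx(0)\ge2c_1\rho$. The output of the controller for $\N'$ is already fixed on $[0,\ell]$. Let $\bar x$ be the trajectory from $x(0)$ that it produces with no disturbance and no added input. Since $pB=0$, we have $p\dot{\bar x}=pA\bar x\ge c_1\rho$ on $[0,\ell]$ for small $c_2$. If $T$ minimizes $|p\bar x|$ on $[0,\ell]$, it follows that
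\[
|p\bar x(t)|\ge c_1\rho\,|t-T| .
\]
Add $\pm\beta$, with the sign chosen so that $\pm p_0\bar x(T)\ge0$. Variation of constants gives, for small $c_2$,
\[
|p(x(t)-\bar x(t))|\le Ct^{k+1},\qquad\pm p_0(x(t)-\bar x(t))\ge\tfrac34\alpha t^k-Ct^{k+1}\ge\tfrac12\alpha t^k .
\]
If $|t-T|\le\alpha t^k/(4L)$, then $\pm p_0x(t)\ge\alpha t^k/4$. If not, then $t\le c_2\rho$ gives
\[
|px(t)|\ge\frac{c_1\alpha\rho}{4L}\,t^k-Ct^{k+1}\ge t^{k+1}
\]
for small $c_2$. Both covectors annihilate $\N$, so \eqref{window} follows.

By \eqref{grid} and \eqref{window}, $|x(s_i)|_\N\ge\delta_i:=c(d+s_i)^{\nu'(k+1)}$ for $i\ge1$. This also holds for $i=0$, and we may assume $\delta_i\le1$. On $[s_i,s_{i+1}]$, the distance is at least $\delta_i/2$ while $t-s_i\le\delta_i/(2L)$. Afterwards it is at least $c\,\delta_i^{k+1}$, by \eqref{window}. Since $d+t\le2(d+s_i)$ on this interval, \eqref{avoid} holds with $\nu=\nu'(k+1)^2$ and $a=a'+\|\beta\|$.
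\end{proof}

The next lemma constructs a disturbance that forces a collision. In it, the spaces $\Lc_j$ are formed with $\N$.

\begin{lemma}\label{lem:cap}
Let $\N$ be a subspace and $z_0\in\N$. Suppose that either
\begin{enumerate}
\item[(a)] $q^w(\N)=0$; or
\item[(b)] $w=0$, $q(\N)=q_k(\N)=1$, $A\N\subset\Lc_k$, and $Az_0-b_0\in\Lc_{k-1}$ for some $b_0\in\im A^{k-1}B$ with $b_0\notin\Lc_{k-1}$.
\end{enumerate}
For $a\in(0,1]$ and $d>0$, put $\epsilon=d+a$ in case (b) with $k=1$, and $\epsilon=d$ otherwise. There is $C_1$ such that the following holds whenever $C_1\epsilon\le1$. For $x_0=e^{-Ad}z_0$ and every causal controller bounded by $a$, some disturbance bounded by $C_1a\epsilon d^w$ brings the state in finite time to a point of $\N$ within distance $C_1d$ of $z_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} In case (b), give $b_0$ the weight $k_0=k$. In case (a), omit $b_0$ and its coordinate $y_0$ throughout. By hypothesis, $\im A^{j-1}B\subset\Lc_{j-1}$, except that $\im A^{k-1}B\subset\Lc_{k-1}+\R b_0$ in case (b). We can therefore choose vectors $b_i\in\im A^{k_i-w-1}E$ of weights $k_i$, $i\ge1$, such that for every $j$ the vectors of weight at most $j$, with $b_0$ included, form a basis of $\Lc_j$ modulo $\N$. Write each $z\in\Lc_\infty:=\N+\Rc_n$ as
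\[
z=z_\N+\sum_iy_i(z)b_i,\qquad z_\N\in\N .
\]
Then $y_i$ vanishes on $\Lc_{k_i-1}$. For $i\ge1$ it also vanishes on $\im A^{j-1}B$ for all $j\le k_i$.

For $i\ge1$ put $j_i=k_i-w$. As $\tau\to0$, the row-valued functions $s\mapsto\tau^{1-j_i}y_ie^{A\tau s}E$ converge uniformly on $[1/2,1]$ to
\[
\frac{s^{j_i-1}}{(j_i-1)!}\,y_iA^{j_i-1}E .
\]
These limits are linearly independent. Indeed, different powers of $s$ are independent, and rows belonging to the same power are independent because $y_i(b_{i'})=\delta_{ii'}$. Their Gram matrix is thus invertible. Hence, for small $\tau$ and any numbers $\lambda_i$, there is an input on $[0,\tau/2]$ with
\begin{equation}\label{steer}
y_i\Big(\int_0^{\tau/2}e^{A(\tau-s)}Eu(s)\,ds\Big)=\lambda_i\quad(i\ge1),\qquad\|u(s)\|\le C\max_i|\lambda_i|\tau^{-j_i}.
\end{equation}

\emph{Step 2: one correction.} We construct $u$ on successive intervals. By causality, $u$ up to a given time determines $v$ and $x$ up to that time. At the start $t$ of each interval we maintain a remaining time $\tau\in(0,d]$ such that the predicted state $z=e^{A\tau}x(t)$ lies in $\Lc_\infty$ and
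\begin{equation}\label{inv}
y_0(z)=0,\qquad\|z-z_0\|\le K_1(d-\tau),\qquad|y_i(z)|\le K_2a\epsilon\tau^{k_i}\quad(i\ge1).
\end{equation}
Initially $\tau=d$ and $z=z_0$. We fix $K_1$ first, then $K_2$, and finally the smallness of $\epsilon$. The constants $C$ do not depend on $K_2$.

On $[t,t+\tau/2]$ apply \eqref{steer} with $\lambda_i=-y_i(z)$. Then $\|u\|\le CK_2a\epsilon\tau^w\le a$. For every control bounded by $a$, the new prediction $z'=e^{A\tau/2}x(t+\tau/2)$ lies in $\Lc_\infty$ and satisfies
\begin{equation}\label{after}
\|z'-z\|\le Ca\tau,\qquad|y_0(z')|\le Ca\tau^k,\qquad|y_i(z')|\le Ca\tau^{k_i+1}\quad(i\ge1).
\end{equation}
We take $\tau^+=\tau/2+\Delta$ as the new remaining time, so that $z^+=e^{A\Delta}z'$ is the new predicted state. In case (a), we put $\Delta=0$.

\emph{Step 3: the time shift in case (b).} Here $\Lc_\infty$ is $A$-invariant and $y_0(Az_0)=1$. Since $\|z'-z_0\|\le Cd$, the function $\Delta\mapsto y_0(e^{A\Delta}z')$ has derivative at least $1/2$ for $|\Delta|\le d$. By \eqref{after}, it has a zero with
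\begin{equation}\label{shift}
|\Delta|\le Ca\tau^k\le C\epsilon\tau\le\tau/4 .
\end{equation}
We use this $\Delta$, and show that for $i\ge1$ the change $y_i((e^{A\Delta}-I)z')$ is at most $Ca\epsilon\tau^{k_i}$ in absolute value.

First consider a term $y_j(z')b_j$ of $z'$. Its coefficient is $O(a\tau^{k_j})$. Since $A^sb_j\in\Rc_{k_j+s}$, the number $y_i(A^sb_j)$ vanishes unless $k_j+s\ge k_i$. Also $|\Delta|^s\le C\epsilon\tau^s$ for $s\ge1$. Summing the exponential series gives the required bound.

Next consider the term $z'_\N$. From $A\N\subset\N+\Rc_k$ we get $A^s\N\subset\Lc_{k+s-1}$ for $s\ge1$. So only powers with $k+s-1\ge k_i$ contribute. For $s\ge2$, \eqref{shift} gives $|\Delta|^s\le Ca\epsilon\tau^{k+s-1}$, which suffices. For $s=1$ we have $k_i\le k$. If $k_i<k$, then $|\Delta|\le Cad\,\tau^{k_i}$. If $k_i=k$, then $y_i(Az_0)=0$, so $|y_i(Az'_\N)|\le Cd$, and the contribution is again at most $Cad\,\tau^{k_i}$.

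\emph{Step 4: conclusion.} In both cases $\tau/4\le\tau^+\le3\tau/4$. We have $\|z^+-z\|\le C'\tau$, where $C'$ is independent of $K_1$ and $K_2$ once $\epsilon$ is small enough to ensure $\|z'\|\le\|z_0\|+1$. Thus $K_1=4C'$ preserves the second condition in \eqref{inv}. We also have $y_0(z^+)=0$ and $|y_i(z^+)|\le Ca\epsilon\tau^{k_i}$. Thus $K_2=C\max_i4^{k_i}$ preserves the third.

The remaining times decrease geometrically, so the intervals fill a finite time span $[0,t^*)$. By \eqref{inv} and $x(t)=e^{-A\tau}z$, the point $x(t^*)$ lies in $\N$ and within $K_1d$ of $z_0$. The disturbance is bounded by $CK_2a\epsilon d^w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LIN}]
Suppose that $q(\M)>0$ and \eqref{test} holds. Replacing $E$ by $[E\ B]$ changes none of the spaces $\Rc_j$ and only strengthens the disturbance. So we may assume $\im B\subset\im E$. By Lemma \ref{lem:base}, $\M^*$ is avoidable. Since $q_k(\M_i)\ge q_k(\M)\ge1$, Lemma \ref{lem:step} shows successively that $\M_{n-1},\dots,\M_0=\M$ are avoidable.

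Restart the resulting controller whenever its interval ends, with $d=\min\{|x|_\M,1\}$ and with $R$ the least positive integer not less than $\|x\|$. The constants $a$ and $r$ stay the same. The state is bounded on bounded time intervals, so the restarts do not accumulate. While $\|x\|\le R$, each restart after time $0$ occurs at a distance from $\M$ that is bounded below in terms of $R$. Dividing $x$, $v$ and $u$ by $a$ gives non-fragility and the estimate in (i).

Suppose next that $q(\M)=0$, so that $\im B\subset\M$. If some $z_0\in\M$ has $Az_0\notin\M$, then $x_0=e^{-Ad}z_0$ satisfies $cd\le|x_0|_\M\le Cd$ for small $d$. Lemma \ref{lem:cap}(a), with $w=0$ and $a=1$, gives $r^*(x_0)\le C_1d$. If instead $A\M\subset\M$, then $\im E\not\subset\M$, and the dynamics on $\R^n/\M$ do not contain $v$. Some bounded disturbance steers some nonzero class to zero. Scaling both proves fragility and (ii).

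Finally, suppose that $q(\M)>0$ and \eqref{test} fails. Then $q(\M^*)=q_k(\M^*)=1$. Choose $b_0=A^{k-1}B\beta\notin\M+\Rc_{k-1}$. If $k\ge2$, then $q_{k-1}(\M^*)=0$ gives $z_0\in\M^*$ with $z_0-A^{k-2}B\beta\in\Rc_{k-2}$. If $k=1$, then $\im B\subset\M^*+A\M^*$ gives $z_0\in\M^*$ with $Az_0-b_0\in\M^*$. In either case $Az_0-b_0\in\M^*+\Rc_{k-1}$. Hence $Az_0\notin\M$, and Lemma \ref{lem:cap}(b) applies with $\N=\M^*$. As before, $x_0=e^{-Ad}z_0$ satisfies $cd\le|x_0|_\M\le Cd$.

If $k\ge2$, which is equivalent to $\im B\subset\M$, take $a=1$ to obtain $r^*(x_0)\le C_1d$. If $k=1$, take $a=d$ and rescale to obtain $r^*(x_0/d)\le2C_1d$. Letting $d\to0$ proves fragility and completes (ii).
\end{proof}

We can also answer the first question of the Introduction for linear systems whose control acts tangentially to $\M$, and bound the degree of fragility.

\begin{corollary}\label{cor:rate}
Let $\M$ be a subspace with $\im B\subset\M$, and let $\D=\{x\in\M:\|x\|\le1\}$. Let $\mathcal C$ be the controllable subspace of $(A,B)$ and $\varrho=\dim(\M+\mathcal C)-\dim\M$.
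\begin{enumerate}
\item[(i)] If $\varrho=1$, there are states $x_0\notin\D$ from which every control bounded by $1$ leads into $\D$, even with $u=0$.
\item[(ii)] If $\varrho\ge2$, the system can be made ISSf with $\|v(t)\|\le1$. Let $\omega_i$ be the least $w\ge0$ with $q^w(\M)\ge i$, and put $\underline r(d)=\inf\{r^*(x_0):|x_0|_\D\ge d\}$. For small $d$ we have $\underline r(d)\ge cd^{\omega_2}$. If $\omega_1\ge1$, then also $\underline r(d)\le Cd^{\omega_1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\varrho\ge1$, let $j\ge1$ be the least index with $\im A^jB\not\subset\M$. Choose $z_0\in\im A^{j-1}B\subset\M\cap\mathcal C$ with $\|z_0\|=1/2$ and $Az_0\notin\M$. Put $x_0=e^{-Ad}z_0$, so that $|x_0|_\D\ge cd$ for small $d$.

For (i), take a covector $p$ annihilating $\M$ with $pAz_0=1$. With $u=0$, the trajectory stays in $\mathcal C$. On $[0,2d]$ it stays near $z_0$ and satisfies $px(t)=t-d+O(d^2)$. So it meets $\mathcal C\cap\ker p$, which is contained in $\M$ because $\varrho=1$.

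For (ii), note that $q^w(\M)=\varrho$ for $w\ge n-1$, so $\omega_1$ and $\omega_2$ exist. Theorem \ref{thm:NL} with $w=\omega_2$ gives ISSf and the lower bound. Lemma \ref{lem:cap}(a) with $w=\omega_1-1$ and $a=1$ gives the upper bound.
\end{proof}

Part (i) shows that the number two in the rank condition cannot be replaced by one. Part (ii) gives the exact order of the margin when $\omega_1=\omega_2\ge1$.

\section{Examples}

We first consider a planar mobile robot with inertia and a nominal stabilizing feedback,
\[
\dot x_1=x_2+u_1,\qquad\dot x_2=-x_1-x_2+v+u_2,\qquad x_1,x_2\in\R^2 .
\]
Let $\M=\{x_1=x_1^*\}$ describe a point obstacle, and let $\D=\{x\in\M:\|x_2\|\le1\}$. The control brackets of weight $2$ span the normal plane. If $u_1$ is absent, then $\mathrm R(0,2)$ holds. For $x_1^*\ne0$, Corollary \ref{cor:issgs} then gives ISS with guaranteed safety and a force margin that does not depend on $x_0$. If $u_1$ is present, then $\mathrm R(1,2)$ holds, and the margin is at least proportional to the initial distance near $\D$. For $x_1^*=0$ we have $\omega_1=\omega_2=1$, so Corollary \ref{cor:rate} shows that no causal controller improves this order. The clearance exponent $\kappa=2$ is also optimal: a robot heading for the obstacle at speed $1/2$ from distance $d$ is within $O(d^2)$ of it at time $2d$.

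A single input can be enough. Consider the constant-speed vehicle
\[
\dot x_1=\cos x_3,\qquad\dot x_2=\sin x_3,\qquad\dot x_3=v+u,\qquad\M=\{x_1=x_2=0\}.
\]
The brackets $[G,f]$ and $[G,[G,f]]$ give the lateral and the longitudinal direction. Hence $\mathrm R(0,3)$ holds, and every compact part of $\M$ can be avoided without fragility.

The last example shows why $\M^*$ is needed. Consider
\[
\dot x_1=v,\quad\dot x_2=x_1,\quad\dot x_3=x_2,\quad\dot x_4=u,\quad\dot x_5=x_4,\quad\dot x_6=x_5+\lambda x_3,
\]
with $\M=\{x_2=x_5=x_6=0\}$. For every $\lambda$ we have $q(\M)=1$ and $k=2$. The disturbance acts before the control on every nonzero linear combination of $x_5$ and $x_6$. Thus the control does not dominate in any two-dimensional projection of $(x_2,x_5,x_6)$.

If $\lambda=0$, then $\M^*=\M$ and the system is fragile. If $\lambda\ne0$, then $\M^*=\M\cap\{x_3=0\}$ and $q_2(\M^*)=q_3(\M^*)=1$, so the system is non-fragile. The controller first ensures that $x_3\ne0$ near a possible collision. Then $x_6$ crosses zero at a predictable time, and a fast maneuver keeps $x_2$ away from zero at that time.

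\section{Conclusion}

We have given a finite rank test that decides whether a linear system can avoid a subspace under bounded control with a disturbance margin that is uniform over all safe states. For smooth control-affine systems and compact subsets of a submanifold, a related bracket condition is sufficient for ISSf with an arbitrarily small control, and for ISS with guaranteed safety when the nominal system is ISS and the origin is safe. We have not determined the largest uniform margin, the exact order of the margin when $\omega_1<\omega_2$, or a necessary and sufficient condition for nonlinear systems.

\end{document}
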